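# How Far Can a Belief in Monetary Neutrality be Exploited?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spiegler (2016) gives an example in which a central bank raises expected output by up to a quarter of the range of inflation, because the private sector mistakes output for an exogenous cause of inflation. I ask how far this figure can be improved when the bank may choose any technology that keeps inflation in $[0,1]$, any lottery over finitely many actions, and its preferred equilibrium. For log-concave output shocks whose two tails have a limiting balance, I obtain the exact answer as the shocks vanish. The gain over rational expectations is the mean of a uniform variable rounded down to an explicit grid. When only unanticipated inflation has real effects, this gain is $1/4$ for symmetric shocks, while asymmetric tails produce every value from $0$ to $1/2$. The ceiling is much higher with many such sectors. For independent Gaussian shocks of any fixed variance, the supremum of expected output per sector, over all numbers of sectors, lies between $1/\sqrt2$ and $3/4$.

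## 1 Introduction

A policy maker who can bias other people's forecasts will want to know how large the bias can be made. The question is delicate when forecast errors have real effects. These effects enter the data on which the forecasts are based, so the policy maker cannot select the data at will.

Spiegler (2016) studies a clean case. A central bank takes an action $a$, which stochastically determines inflation $\pi$. The private sector sees $a$ and forms a forecast $e(a)$. Output is $y=\pi-e(a)+\eta$, where $\eta$ is an independent shock. The private sector believes that money is neutral, and fits the directed acyclic graph (DAG)

$$a\rightarrow\pi\leftarrow y$$

to the long-run distribution. Spiegler takes $\eta$ to be Gaussian and allows two actions. One yields $\pi=0$. The other yields $\pi=1$ with probability $\beta<1$, and $\pi=0$ otherwise. His Proposition 1 obtains expected output $\beta/4$ as the shock vanishes.

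His general theorem identifies the DAGs that admit some bias, but does not say whether $1/4$ reflects this particular technology or a limit on what the bank can achieve. I show that, with a vanishing Gaussian shock, no technology on $[0,1]$ does better. The limit does depend on the tails of the shock, even though its variance tends to zero.

*Example 1.1: Two names for one policy*

Let $\eta$ be a small shock whose density consists of two Gaussian halves, the right one three times as wide as the left. The bank plays three actions with equal probabilities. Action 0 yields $\pi=0$. Actions 1 and 2 are physically identical: each yields $\pi=1$ with probability close to one, and $\pi=0$ otherwise. There is an equilibrium that is approximately as follows.

| Action | 0 | 1 | 2 |
|---|---|---|---|
| Usual inflation | 0 | 1 | 1 |
| Forecast | 0 | 2/3 | 1/3 |
| Usual output | 0 | 1/3 | 2/3 |

The private sector regards output as independent of the action. After any action, it therefore treats the three output levels as equally likely, and asks what each of them implies about inflation.

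After action 1, zero output could come from high inflation and a shock of $-1/3$, or from low inflation and a shock of $+2/3$. The wide right tail makes the second explanation far more likely. The other two output levels indicate high inflation, so the forecast is $2/3$. After action 2, both lower output levels indicate low inflation, so the forecast is $1/3$. Expected output is close to $1/3$.

*Plan of the paper*

Section 2 defines the bank's problem and an index $h\in[0,1]$ that compares the two tails of a log-concave shock. Section 3 extends the example to a "ladder" of self-fulfilling forecasts.

Section 4 contains the main result: whenever the index exists, ladders are optimal among all technologies, strategies and equilibria as the shock vanishes. With the Phillips curve above and $h>0$, the highest limiting expected output is

$$h\sum_{j\ge1}\max\{1-jh,\,0\}.$$

Symmetric shocks have $h=1/2$, which gives $1/4$. The result also covers a cap on the number of actions, and Phillips curves in which anticipated inflation matters.

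Section 5 shows that two assumptions behind this ceiling are essential. Without log-concavity, the bias can approach the entire range of inflation. With many sectors, the bank can approach at least $1/\sqrt2$ per sector, under Gaussian shocks that need not be small. Section 6 discusses equilibrium selection, open questions and earlier work.

## 2 The Model

A *technology* is a finite set of actions, together with a distribution $Q_a$ of inflation on $[0,1]$ for each action $a$. The bank plays $a$ with probability $\alpha_a>0$. Output obeys the Phillips curve of Section 5 in Spiegler (2016):

$$y=\gamma\pi-e(a)+\eta,\qquad\gamma\ge1 .$$

The shock is $\eta=\sigma\xi$, where $\sigma>0$. The variable $\xi$ is independent of $(a,\pi)$, has mean zero, and has a bounded density $f$ that is positive on $\mathbb R$. I write $x_+=\max\{x,0\}$.

Given the forecasts $e$, the regression of inflation on the action and output is

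$$g_a(y)=E(\pi\mid a,y)=\frac{\int\pi\, f\big((y+e(a)-\gamma\pi)/\sigma\big)\,dQ_a(\pi)}{\int f\big((y+e(a)-\gamma\pi)/\sigma\big)\,dQ_a(\pi)} .$$

Let $F$ be the unconditional distribution function of output. The private sector's belief is $p(a)p(y)p(\pi\mid a,y)$, which leads to the following condition.

**Definition 1** *The forecasts $e$ form an **equilibrium** if, for every $a$,*

$$e(a)=\int g_a(y)\,dF(y).\tag{1}$$

The integrand is a fixed bounded function of $y+e(a)$, and a change in $e$ translates each component of the mixture $F$. Because translation is continuous in $L^1$, the right side of (1) is continuous in $e$. Brouwer's theorem therefore gives an equilibrium. Equilibrium forecasts lie in $[0,1]$.

Let $W_k(f,\sigma)$ be the supremum of $E(y)$ over all technologies with at most $k$ actions, all strategies and all equilibria. The value $k=\infty$ allows any finite number of actions, and $1/\infty=0$. Note that the technology may vary with $\sigma$. Since

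$$E(y)=(\gamma-1)E(\pi)+E(\pi-e),\tag{2}$$

the corresponding value under rational expectations is $\gamma-1$.

If $f$ is log-concave, output has the monotone likelihood ratio property with respect to inflation, given $a$. Hence every $g_a$ is nondecreasing (Milgrom (1981)).

**Definition 2** *A log-concave density $f$ has **tail balance** $h\in[0,1]$ if, for all $u,v>0$,*

$$\lim_{\sigma\to0}\frac{f(-u/\sigma)}{f(v/\sigma)}=\begin{cases}0&\text{if }u/(u+v)>h,\\ \infty&\text{if }u/(u+v)<h.\end{cases}$$

Suppose that observed output lies between two levels that could arise without a shock. For small $\sigma$, it is attributed to the lower level if it falls short of the upper one by more than a fraction $h$ of the gap.

Every symmetric log-concave density has $h=1/2$. Indeed, $\psi=-\log f$ is then even, convex and unbounded, so $\psi(u/\sigma)-\psi(v/\sigma)\to\infty$ whenever $u>v$. Two Gaussian halves with left scale $l$ and right scale $r$ give $h=l/(l+r)$. The Gumbel density $\exp(-x-e^{-x})$ has $h=0$, and its mirror image has $h=1$. Centering these densities does not affect $h$.

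## 3 Ladders of Forecasts

All my constructions use the same device. A *two-point* action $a$ yields a usual outcome $\pi_a^+$ with probability $\beta$, and an exceptional outcome $\pi_a^-$ otherwise. Its forecast can be written as

$$e(a)=t_a\pi_a^++(1-t_a)\pi_a^- .$$

Deterministic actions may also be present. The only outcome of such an action counts as usual, and its forecast equals that outcome.

For a two-point action $a$ and any action $b$, let $q_{ab}(t)$ be the expectation of $p(\pi_a^+\mid a,y)$ when $y$ is generated by the usual outcome of $b$.

**Lemma 1** *Suppose that every action is two-point or deterministic. Let $\chi_{ab}\in\{0,1\}$, $t^*_a=\sum_b\alpha_b\chi_{ab}$, $\varepsilon\in(0,1)$ and $\beta=1-\varepsilon/2$. If $|q_{ab}(t)-\chi_{ab}|\le\varepsilon/2$ for all two-point $a$ and all $b$, throughout the box $\max_a|t_a-t_a^*|\le\varepsilon$, then the box contains an equilibrium.*

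**Proof.** Fixed points of the continuous map $T_a(t)=\int p(\pi_a^+\mid a,y)\,dF(y)$ are equilibria. Exceptional outcomes have total probability at most $\varepsilon/2$, so $T_a(t)$ is within $\varepsilon/2$ of $\sum_b\alpha_bq_{ab}(t)$. Thus $T$ maps the box into itself, and Brouwer's theorem applies. ■

A *ladder* has actions $0,1,\dots,J$, where $J\ge1$. Action 0 yields a deterministic inflation level $\pi_0\in\{0,1\}$. Every other action has usual outcome 1 and exceptional outcome 0.

**Proposition 1** *Let $f$ be log-concave with tail balance $h$. Consider a ladder with $\alpha_j>\gamma h$ for all $j<J$. Fix a sufficiently small $\varepsilon>0$ and let $\beta=1-\varepsilon/2$. For all sufficiently small $\sigma$, there is an equilibrium in which*

$$|e(j)-(\alpha_j+\dots+\alpha_J)|\le\varepsilon,\qquad j=1,\dots,J.$$

**Proof.** Choose $x$ with $\gamma h<x<\min_{j<J}\alpha_j$, and let $\varepsilon$ satisfy $x+3\varepsilon\le\min_{j<J}\alpha_j$. I verify the condition of Lemma 1, with $\chi_{jb}=1$ if and only if $b\ge j$.

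After action $j\ge1$, the posterior probability of $\pi=1$ is $r_\sigma(y-\gamma+t_j)$, where

$$r_\sigma(w)=\frac{\beta f(w/\sigma)}{\beta f(w/\sigma)+(1-\beta)f((w+\gamma)/\sigma)} .$$

This function is nondecreasing. Let $t$ be in the box, and let $y$ come from the usual outcome of $b$.

If $b\ge j$, the argument of $r_\sigma$ is $t_j-t_b+\sigma\xi\ge\sigma\xi$. For every fixed $\xi$, we have $r_\sigma(\sigma\xi)\to1$, because $f(\xi+\gamma/\sigma)\to0$. Hence $q_{jb}\to1$.

If $b<j$, the argument is at most $-\alpha_{j-1}+2\varepsilon+\sigma\xi$. This includes $b=0$, because output after action 0 is at most $\gamma-1+\sigma\xi$. The argument is therefore at most $-x$ with probability tending to one. Since $h<x/\gamma<1$, Definition 2 with $u=x$ and $v=\gamma-x$ gives $r_\sigma(-x)\to0$. Hence $q_{jb}\to0$.

Both limits are uniform on the box. ■

On rung $j$, the private sector underestimates inflation by about $\alpha_0+\dots+\alpha_{j-1}$, the probability of the lower rungs. This error lifts output on rung $j$ above output on those rungs, which is what sustains the error. The bank would like closely spaced rungs, but the construction needs gaps larger than $\gamma h$.

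Let $U$ be uniform on $(0,1)$. For $s>0$, define

$$B_s=s\lfloor U/s\rfloor,\qquad V(s)=E(B_s)=s\sum_{j\ge1}(1-js)_+ ,$$

and set $V(0)=1/2$. The function $V$ is continuous. It equals $s(1-s)$ on $[1/2,1]$, vanishes for $s\ge1$, and satisfies $V(1/k)=(k-1)/(2k)$.

For $\gamma h<s<1$, take a ladder with $\lceil1/s\rceil$ actions and $\pi_0=1$, and give every action but the last probability $s$. By Proposition 1, the distribution and mean of output can be brought arbitrarily close to those of

$$\gamma-1+B_s\tag{3}$$

for all sufficiently small $\sigma$.

## 4 General Analysis

I now allow arbitrary technologies. The first bounds hold for shocks of any size.

**Proposition 2** *Let $f$ be log-concave, and denote $\mu=E(\pi)$. For every $\sigma$, every equilibrium satisfies*

$$E(\pi-e)\le\frac12\Big(1-\sum_a\alpha_a^2\Big)\qquad\text{and}\qquad E(\pi-e)\le\mu-\frac{\mu^2}2 .$$

**Proof.** Let $F_a$ be the distribution of output given $a$. By (1),

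$$E(\pi-e)=\sum_{a,b}\alpha_a\alpha_b\int g_a\,d(F_a-F_b)=\sum_{a<b}\alpha_a\alpha_b\int(g_a-g_b)\,d(F_a-F_b).$$

Write $g_a-g_b=\int_0^1(\mathbf 1\{g_a>\lambda\}-\mathbf 1\{g_b>\lambda\})\,d\lambda$. By monotonicity, the two sets are nested for each $\lambda$. The difference of their indicators thus takes values either in $\{0,1\}$ or in $\{-1,0\}$, and its integral against $F_a-F_b$ is at most one. This proves the first bound.

Monotonicity and (1) also give $e(a)\ge g_a(y)(1-F(y))$ for every $y$. Evaluate this at the realized $(a,y)$ and take expectations. We obtain $E(e)\ge E(\pi U)$, where $U=1-F(y)$ is uniform. Since $\pi(U-\mu)\ge-(\mu-U)_+$, it follows that $E(\pi U)\ge\mu^2-\mu^2/2$. ■

For $\gamma=1$, the second inequality bounds the long-run trade-off between average inflation and average output. It is sharp when $h=0$ and $\sigma\to0$. To see this, fix $\mu\in(0,1)$ and take a ladder with $\pi_0=0$, $\alpha_0=1-\mu$ and $\alpha_j=\mu/J$ for $j\ge1$. The average forecast approaches $\mu^2(1+1/J)/2$, and $J$ is arbitrary.

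The next lemma captures the additional restriction that arises when $h>0$.

**Lemma 2** *Let $f$ be log-concave with tail balance $h>0$, and put $s=\gamma h$. Consider any sequence of technologies, strategies and equilibria with $\sigma_n\to0$, along which output converges in distribution to $\gamma-1+B$. Then $B$ is bounded, and every $b$ in its support satisfies*

$$b\le E\min\Big\{\frac{(b-B)_+}{s},\,1\Big\}.\tag{4}$$

**Proof.** Denote $Y=\gamma-1+B$. In the $n$-th economy, let $Z_n=\gamma\pi-e(a)\in[-1,\gamma]$ be output net of the shock. It also converges in distribution to $Y$, so $B$ is bounded.

Fix $z=\gamma-1+b$ in the support of $Y$, and fix $\rho>0$. For some $\delta>0$ and all large $n$, the event $|Z_n-z|<\rho$ has probability at least $\delta$. It therefore has probability at least $\delta$ conditional on some action $a_n$. Pass to a subsequence along which $e(a_n)\to e^*$, and define $\pi^*=(z+e^*)/\gamma$. Because inflation is at most one,

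$$\pi^*\le1+\rho/\gamma.\tag{5}$$

Let $g_n$ be the regression function of $a_n$, and let $\varphi_n(y)=E(Z_n\mid a_n,y)=\gamma g_n(y)-e(a_n)$.

*Step 1: A lower bound on inference.* Fix $y\le z-\rho$, put $u=z-y+\rho$, and take any $v>u(1-h)/h$.

Values of $Z_n$ within $\rho$ of $z$ explain $y$ by a shock in $(-u,0)$. Since $f$ is unimodal and vanishes at infinity, their likelihood is at least $f(-u/\sigma_n)/\sigma_n$ for large $n$. Values $Z_n\le y-v$ require a shock of at least $v$, so their likelihood is at most $f(v/\sigma_n)/\sigma_n$ for large $n$. As $u/(u+v)<h$,

$$p(Z_n\le y-v\mid a_n,y)\le\frac{f(v/\sigma_n)}{\delta f(-u/\sigma_n)}\to0 .$$

The variables $Z_n$ are uniformly bounded, so

$$\liminf\varphi_n(y)\ge y-u(1-h)/h\ge z-u/h.$$

For $y>z-\rho$, monotonicity gives $\varphi_n(y)\ge\varphi_n(z-\rho)$. Thus, for every $y$,

$$\liminf g_n(y)\ge\pi^*-\frac{(z-y)_++2\rho}{s}.$$

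In addition, $g_n\ge0\ge\pi^*-1-2\rho/s$, by (5) and $s\le\gamma$. Combining the two bounds,

$$\liminf g_n(y)\ge\ell(y):=\pi^*-\min\Big\{\frac{(z-y)_+}{s},1\Big\}-\frac{2\rho}{s}.$$

*Step 2: The equilibrium condition.* Use a quantile coupling to represent outputs by variables $Y_n$ that converge almost surely to $Y$. Each $g_n$ is nondecreasing and $\ell$ is continuous, so $\liminf g_n(Y_n)\ge\ell(Y)$ almost surely. Fatou's lemma and (1) give $e^*\ge E\,\ell(Y)$. Using (5) again,

$$z=(\gamma-1)\pi^*+(\pi^*-e^*)\le(\gamma-1)\Big(1+\frac\rho\gamma\Big)+E\min\Big\{\frac{(z-Y)_+}{s},1\Big\}+\frac{2\rho}{s}.$$

Letting $\rho\to0$ proves (4). ■

Condition (4) involves only the distribution of output. The technology and the strategy have dropped out, and the remaining problem can be solved exactly.

**Lemma 3** *Let $s>0$, and let $B$ be a bounded random variable that satisfies (4) throughout its support. Then $E\,u(B)\le E\,u(B_s)$ for every nondecreasing concave $u:\mathbb R\to\mathbb R$.*

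**Proof.** Define

$$L(x)=E(x-B)_+,\qquad L_s(x)=E(x-B_s)_+,\qquad K(x)=s\sum_{j\ge0}(x-js)_+ .$$

By the standard characterization of second-order stochastic dominance (Hadar and Russell (1969)), it suffices to show that $L\ge L_s$ everywhere.

The right side of (4) equals $(L(b)-L(b-s))/s$ and is nonnegative. Hence $L(b)-L(b-s)\ge sb_+$ on the support of $B$. On the other hand, $K(x)-K(x-s)=sx_+$ for all $x$. The function $D=L-K$ therefore satisfies

$$D(b)\ge D(b-s)\quad\text{for every }b\text{ in the support of }B.\tag{6}$$

Let $\underline b$ and $\bar b$ be the lowest and highest points of the support. By (4), $\underline b\le0$, so $D=0$ on $(-\infty,\underline b]$.

Suppose that the minimum of $D$ on $(-\infty,\bar b]$ is negative, and let $x$ be the smallest minimizer. By (6), $x$ is outside the support. Then $x<\bar b$, and $L$ is affine near $x$. Since $K$ is convex, $D$ is concave near $x$. A concave function with an interior minimum is constant, which contradicts the choice of $x$.

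Thus $L\ge K$ on $(-\infty,\bar b]$. Moreover $K\ge L_s$, because $B_s$ takes each value $js$ with probability at most $s$. To the right of $\bar b$, the slope of $L$ is one and the slope of $L_s$ is at most one. Hence $L\ge L_s$ everywhere. ■

These bounds match the construction of Section 3, and yield the main result.

**Proposition 3** *Let $\gamma\ge1$, and let $f$ be log-concave with tail balance $h$.*

*(i) For every $k\in\{1,2,\dots,\infty\}$,*

$$\lim_{\sigma\to0}W_k(f,\sigma)=\gamma-1+V\big(\max\{\gamma h,\,1/k\}\big).$$

*(ii) Suppose that $h>0$ and the number of actions is unrestricted. Then the distribution of $\gamma-1+B_{\gamma h}$ is a limit of equilibrium output distributions as $\sigma\to0$, and it second-order stochastically dominates every such limit.*

**Proof.** Denote $s^*=\max\{\gamma h,1/k\}$.

(**Lower bound**). If $s^*\ge1$, the deterministic policy $\pi=1$ yields $\gamma-1$, as required. Otherwise, use (3) with $s\in(s^*,1)$. This ladder has $\lceil1/s\rceil\le k$ actions. Letting $s\downarrow s^*$ gives the lower bound in (i). When $s^*>0$, we have $B_s\to B_{s^*}$ almost surely, so a diagonal sequence gives the first claim in (ii).

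(**Upper bound**). The dominance claim in (ii) follows from Lemmas 2 and 3.

By (2) and Proposition 2, $W_k(f,\sigma)\le\gamma-1+V(1/k)$ for all $\sigma$. This settles (i) when $s^*=1/k$.

In the remaining case, $s^*=\gamma h>0$. Choose equilibria with $\sigma_n\to0$ whose expected outputs approach $\limsup_{\sigma\to0}W_k(f,\sigma)$. The variables $Z_n$ are uniformly bounded, so a subsequence converges in distribution, and its means converge to the mean of the limit. Output has the same means and the same limiting distribution. By (ii), the limiting mean is at most $\gamma-1+V(\gamma h)$. ■

The table reports the solution for $\gamma=1$ and $k=\infty$.

| Shock | $h$ | Limiting value | Actions in the ladder |
|---|---|---|---|
| Mirrored Gumbel | 1 | 0 | none needed |
| Gaussian halves, left twice as wide | 2/3 | 2/9 | 2 |
| Gaussian, logistic or Laplace | 1/2 | 1/4 | 2 |
| Gaussian halves, right twice as wide | 1/3 | 1/3 | 3 |
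| Gumbel | 0 | 1/2 | unboundedly many |

In the Gaussian case, $B_{1/2}$ equals $0$ or $1/2$ with equal probabilities. This is the limiting output distribution in Spiegler's example as $\beta\to1$. In the limit, his example is therefore optimal among all technologies, for every nondecreasing concave utility from output.

Allowing $\gamma>1$ reveals a threshold. The limiting gain over rational expectations is positive if and only if $\gamma h<1$ and at least two actions are available. With symmetric shocks and $k\ge2$, it equals $\gamma(2-\gamma)_+/4$. It disappears once anticipated inflation is at least half as effective as unanticipated inflation.

## 5 Two Ways Past the Ceiling

The bound of $1/2$ in Proposition 2 rests on an ordering of outputs. Roughly, if the usual output of action $b$ indicates low inflation after action $a$, the reverse cannot also hold. This section describes two environments in which it can.

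### 5.1 Rare Large Shocks

**Proposition 4** *Let $2\le k<\infty$. For every $f$ and $\sigma$, we have $W_k(f,\sigma)\le\gamma-1/k$. There are symmetric densities $f_\tau$, with variance tending to zero as $\tau\to0$, such that $W_k(f_\tau,1)\to\gamma-1/k$.*

**Proof.** Retaining only the component $\alpha_aF_a$ of $F$ in (1) gives $e(a)\ge\alpha_aE(\pi\mid a)$. Hence $E(\pi-e)\le\sum_a\alpha_a(1-\alpha_a)\le1-1/k$, and (2) gives the upper bound.

Let $f_\tau$ be the following mixture. With probability $1-\tau$, the shock is $N(0,\tau^2)$. With probability $\tau$, it is uniform on $\{x:\gamma-\frac12\le|x|\le\gamma+\frac12\}$.

Take $k$ two-point actions with usual outcome 1 and exceptional outcome 0. Give them distinct probabilities close to $1/k$. Put $\chi_{ab}=\mathbf 1\{a=b\}$, so that $t_a^*=\alpha_a$. For small $\varepsilon$, there is $\delta>0$ such that $\delta\le|t_a-t_b|\le1/4$ for all $a\ne b$, throughout the box of Lemma 1.

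When output comes from the usual outcome of $b$, the likelihood ratio of $\pi=1$ to $\pi=0$ after $a$ is

$$\frac{f_\tau(t_a-t_b+\eta)}{f_\tau(\gamma+t_a-t_b+\eta)} .$$

With probability tending to one, $|\eta|<\delta/2$. For $a\ne b$, the numerator is then at most $\tau^{-1}\exp(-\delta^2/(8\tau^2))$ and the denominator is at least $\tau/2$, so the ratio tends to zero. For $a=b$, the numerator tends to infinity and the denominator to zero, in probability.

Lemma 1 therefore applies for small $\tau$. Expected output is $\gamma\beta-\sum_a\alpha_at_a$, which is arbitrarily close to $\gamma-1/k$. ■

When $k$ is large, inflation in this equilibrium almost always equals one, yet the forecast is close to zero after every action.

### 5.2 Many Sectors

The previous construction tailors the shock to the bank's needs. I now return to Gaussian shocks, and give the private sector disaggregated data.

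There are $d$ sectors, and each action determines a distribution of $\pi\in[0,1]^d$. Every sector has its own Phillips curve,

$$y_i=\pi_i-e_i(a)+\eta_i,$$

where the shocks are independent $N(0,\sigma^2)$ variables. The private sector's belief is still $p(a)p(y)p(\pi\mid a,y)$, with $y$ and $\pi$ now vectors. Thus its only mistake is to regard output as independent of policy. Definition 1 and Lemma 1 carry over unchanged.

Let $M_d(\sigma)$ be the supremum of $d^{-1}\sum_iE(y_i)$ over all technologies, strategies and equilibria. By Proposition 3, $M_1(\sigma)\to1/4$ as $\sigma\to0$.

**Proposition 5** *For every $\sigma>0$,*

$$\frac1{\sqrt2}\le\liminf_{d\to\infty}M_d(\sigma)\le\sup_dM_d(\sigma)\le\frac34 .$$

**Proof.** (**Lower bound**). Fix $0<c<1/\sqrt2$. Choose $k$ and $0<\varepsilon<\min\{c,1/k\}$ such that

$$c^2+1/k+2\varepsilon<1/2.$$

Draw $w_1,\dots,w_k\in\{-1,1\}^d$ with independent coordinates of mean $c$. By the law of large numbers, for all large $d$ some realization satisfies

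$$\frac1d\sum_iw_{a,i}\ge c-\varepsilon\quad\text{for all }a,\qquad\frac1d\langle w_a,w_b\rangle\le c^2+\varepsilon\quad\text{for all }a\ne b .$$

Fix such a realization. The bank mixes uniformly over $k$ two-point actions, with $\pi_a^\pm=(\mathbf 1\pm w_a)/2$. Then $e(a)=\pi_a^-+t_aw_a$. After action $a$, the log likelihood ratio of the usual to the exceptional outcome is

$$\sigma^{-2}\big[\langle y,w_a\rangle+(t_a-\tfrac12)d\big].$$

Put $\chi_{ab}=\mathbf 1\{a=b\}$, and let $t$ be in the box of Lemma 1. The usual outcome of $b$ generates $y=(1-t_b)w_b+\eta$. For $b=a$, the bracket equals $d/2+\langle\eta,w_a\rangle$. For $b\neq a$, it is at most

$$(c^2+1/k+2\varepsilon-\tfrac12)d+\langle\eta,w_a\rangle.$$

The random term has standard deviation $\sigma\sqrt d$. Hence $q_{ab}\to\chi_{ab}$ as $d\to\infty$, uniformly on the box.

Lemma 1 gives an equilibrium in which $E(y\mid a)=(\beta-t_a)w_a$. Expected output per sector is at least $(1-1/k-2\varepsilon)(c-\varepsilon)$. This can be made arbitrarily close to $1/\sqrt2$.

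(**Upper bound**). Fix an equilibrium. Denote $z=\pi-e(a)\in[-1,1]^d$ and $c=E(z)=E(y)$. Draw $(a,z)$, and independently draw an output vector $y'=z'+\eta'$. Let $\hat z$ be drawn from the posterior distribution of $\pi-e(a)$ given action $a$ and output $y'$. Put $\varphi=E(\hat z\mid a,y')$. The equilibrium condition says that

$$E(\hat z\mid a)=E(\varphi\mid a)=0.\tag{7}$$

Given $a$ and $y'$, the posterior reweights the distribution of $z$ by a decreasing function of $\|z-y'\|^2$. Such a reweighting cannot raise the mean of $\|z-y'\|^2$. Therefore,

$$E\|\hat z-y'\|^2\le E\|z-y'\|^2.\tag{8}$$

Differentiating the posterior mean gives $\partial\varphi_i/\partial y_i'=\operatorname{Var}(\hat z_i\mid a,y')/\sigma^2$. Gaussian integration by parts (Stein (1981)) then yields $E(\varphi_i\eta_i')=E(\hat z_i^2-\varphi_i^2)$. Also, $E\langle z,y'\rangle=\|c\|^2$ by independence. Expanding (8), we obtain

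$$2\sum_ic_i^2\le\sum_iE\big[z_i^2+\hat z_i^2+2\varphi_iz_i'-2\varphi_i^2\big].\tag{9}$$

Fix a sector and drop its index. Condition on $(a,z)$, and write $e$ for the forecast. The variables $z$, $\hat z$ and $\varphi$ lie in $[-e,1-e]$. By (7), $E(\hat z^2\mid a)\le e(1-e)$. The sector's term on the right of (9) is thus at most $E(G)$, where

$$G=z^2+e(1-e)+2E(\varphi z'\mid a)-2E(\varphi^2\mid a).$$

I bound $G$ in two ways. First, let $m=\min\{e,1-e\}$ and $x=E(|\varphi|\mid a)$. Then $z^2+e(1-e)\le1-m$, and (7) implies $x\le2m$. Consequently,

$$G\le1-\frac x2+2x-2x^2\le1+\frac9{32}.$$

Second, suppose that $c\ge1/2$ and $z\ge0$. Then $z^2+e(1-e)\le1-e$. By (7),

$$E(\varphi z'\mid a)=E\big(-\varphi(1-z')\mid a\big)\le e(1-c)\le e/2,$$

so $G\le1$. The event $z<0$ has probability at most $E(1-z)=1-c$. Altogether,

$$E(G)\le\begin{cases}41/32&\text{if }c<1/2,\\ 1+9(1-c)/32&\text{if }c\ge1/2.\end{cases}$$

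In both cases,

$$E(G)-2c^2\le\frac{13}4\Big(\frac34-c\Big).$$

For $c<1/2$, this follows from $64c^2-104c+37\ge0$: the polynomial decreases on that range and equals one at $c=1/2$. For $c\ge1/2$, it follows from $64c^2-95c+37\ge0$, which holds because the discriminant is negative.

Summing over sectors and applying (9) gives $\sum_i(3/4-c_i)\ge0$. ■

In the construction, each action leaves its own pattern of sectoral outputs. Since the private sector ignores the dependence of output on policy, after action $a$ it mostly expects the patterns of other actions. These are closer to what the exceptional outcome of $a$ would produce than to what its usual outcome would produce. The forecast therefore puts nearly all its weight on the exceptional outcome. Many sectors make this inference precise even when each sector is very noisy.

## 6 Discussion

### 6.1 Equilibrium Selection

The upper bounds apply to all equilibria, whereas the lower bounds select a favorable one. The same selection is implicit in the original example. Take its two actions with equal probabilities and a Gaussian shock. If $e(1)$ is near $(1+\beta)/2$, zero output after action 1 indicates high inflation. The right side of (1) then converges to $(1+\beta)/2$ as $\sigma\to0$, uniformly on a neighborhood of that point. Hence there is another equilibrium, whose expected output tends to $-(1-\beta)/4$. I have not determined what the bank can guarantee across all equilibria.

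### 6.2 Open Questions

Proposition 3, like the result that it extends, concerns vanishing shocks. I do not know whether a one-sector economy with $\gamma=1$ and a Gaussian shock of fixed variance can exceed $1/4$. The bound proved here for that case is $1/2$. The exact constant in Proposition 5 also remains open.

### 6.3 Related Literature

The model, the equilibrium concept and the two-action example are due to Spiegler (2016). The ladder generalizes that example. I am not aware of earlier bounds that range over all inflation technologies in this model.

The closest quantitative study is Eliaz, Spiegler and Weiss (2021). They find the largest correlation that a misspecified recursive linear model can generically predict while preserving individual means and variances. In their problem, the data do not respond to the model's predictions. Here they do, and this feedback is the source of condition (4). Ellis and Spiegler (2026) characterize failures of iterated expectations under a different DAG-based updating rule. Ambuehl, Bhui and Thysen (2026) survey the field.

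Several ingredients have older counterparts. That tail behavior decides between competing explanations of an extreme observation is a theme of Dawid (1973) and O'Hagan (1979). The random sign vectors of Section 5.2 follow the random-coding idea of Shannon (1948). The physically identical actions of a ladder resemble sunspots (Cass and Shell (1983)). Finally, the use of exceptional outcomes recalls the peso problem (Krasker (1980)). There, a rare event makes rational forecasts look biased in a short sample. Here its frequency is measured correctly, and the bias persists with unlimited data.
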